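\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\title{Policy Mirror Descent with Coupled Regularizers:\\
An Exact Critical Temperature and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning (RL) with convex regularizers that couple the
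decisions taken at different states. The basic example is entropy regularization
at temperature $\mu$, together with the requirement that states with the same
observation share one action distribution. It covers state aggregation and
finite-memory control of partially observed systems. For costs in $[0,1]$ and
every discount factor $\gamma\ge0.95$, we find the exact temperature
$\mu_c(\gamma)=\gamma/[2(1-\gamma)^2]-\cO(1)$ at which both the computational and
the sampling complexity of this problem change. If $\mu\ge\mu_c$, policy mirror
descent converges linearly to the global optimum, and its stochastic version finds
an $\epsilon$-optimal policy from $\tilde\cO(1/\epsilon)$ samples. No assumption on
the dynamics or the observations is needed. If $\mu<\mu_c$, the problem is NP-hard
to solve to a constant accuracy, and $\Omega(1/\epsilon^2)$ samples are necessary.
We also classify all continuous convex regularizers on a fixed number of states
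when the scale of the costs is unrestricted: the separable ones admit dynamic
programming, and every other one makes RL NP-hard.
\end{abstract}

\section{Introduction}

This paper concerns regularized reinforcement learning (RL) problems in which the
regularizer links different states. Let $(\cS,\cA,\cP,c,\gamma)$ be a finite Markov
decision process with transition probabilities $\cP(s'|s,a)$, costs $c(s,a)$ and
discount factor $\gamma\in(0,1)$, and let $\rho$ be an initial distribution. Given a
regularizer $h^\pi(s)$ that is convex in the policy $\pi$, we wish to minimize
\begin{equation}\label{eq:f}
f(\pi):=\sum_s\rho(s)V^\pi(s),\qquad
V^\pi(s):=\bbe^\pi\Big[\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+h^\pi(s_t)\big)\,\Big|\,s_0=s\Big].
\end{equation}

Lan \cite{Lan} introduced policy mirror descent (PMD) for this model. He showed that
a strongly convex regularizer gives linear convergence to the global optimum and an
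$\tilde\cO(1/\epsilon)$ sampling complexity, although $f$ is nonconvex. One use that
he proposes for $h^\pi$ is to express correlation between the actions at different
states. His analysis, however, takes $h^\pi(s)$ to be a function of $\pi(\cdot|s)$
alone, and so do the later refinements \cite{Zhan,JiaLan,Liu}. We ask how much of
this theory survives when the states really are coupled.

The most common coupling is that some states must share their decision. Let
$\varphi:\cS\to\mathsf O$ assign an observation to each state, let $\pi_0(\cdot|o)$
be a reference policy with full support, and consider
\begin{equation}\label{eq:P}
\min f(\pi)\quad\text{s.t.}\quad \pi(\cdot|s)=\pi(\cdot|\varphi(s)),
\qquad h^\pi(s)=\mu\,\KL\big(\pi(\cdot|s)\,\|\,\pi_0(\cdot|\varphi(s))\big),
\qquad c\in[0,1].
\end{equation}
The constraints are linear, so adding their indicator to $h^\pi$ gives a strongly
convex regularizer. We call $\mu>0$ the temperature. Problem \eqref{eq:P} contains
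state aggregation and memoryless control of partially observed processes. Random
observations and finite-state controllers are included by enlarging the state and
action spaces.

Earlier work leaves two issues unresolved. Firstly, the known hardness results
concern particular unregularized problems: memoryless and finite-state controllers
\cite{Littman,VLB}, mixtures of given policies \cite{Banijamali}, and policies that
must serve several models \cite{YanLi}. They do not say which couplings are hard, or
whether strong convexity helps, as experiments with entropy regularization suggest
\cite{Ahmed}. Secondly, global guarantees for policy gradient methods over restricted
classes assume a closure or gradient dominance property \cite{BR,SKM}, or contain an
approximation error that does not vanish \cite{AKLM,Russo,CHS}. Perkins and Precup
\cite{PP} proved that approximate policy iteration has a unique fixed point and
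converges to it when the improvement step is smooth enough. The smoothness they need
depends on the instance, and they do not show that the limit is optimal.

We settle these issues as follows. Define $\kappa(0):=0$ and
\begin{equation}\label{eq:muc}
\kappa(\theta):=\frac{\theta}{1-e^{-\theta}}-1-\log\frac{\theta}{1-e^{-\theta}},
\qquad
\frac1{\mu_c(\gamma)}:=\max_{\theta\ge0}\big\{(1-\gamma)\theta-\gamma\kappa(\theta)\big\}.
\end{equation}
As $\gamma\to1$ we have $\mu_c=\gamma/[2(1-\gamma)^2]-\cO(1)$. Our main result is that
$\mu_c$ is the exact boundary of tractability of \eqref{eq:P} for every
$\gamma\ge0.95$.

Firstly, if $\mu\ge\mu_c$, then PMD converges to the global minimizer of
\eqref{eq:P} at a linear rate given by an absolute constant
(Theorem~\ref{thm:linear}). There is no error floor, and no condition on
observability, mixing or distribution mismatch. The proof restores the generalized
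monotonicity of \cite{Lan} by charging each change of the posterior over hidden
states to the KL divergence paid earlier on the trajectory.

Secondly, in the same range, stochastic PMD finds an $\epsilon$-optimal policy with
$\tilde\cO\{|\mathsf O||\cA|/[\mu(1-\gamma)^4\epsilon]\}$ transitions
(Theorem~\ref{thm:sample}). It uses only trajectories started from $\rho$ and never
sees a state. The bound does not depend on $|\cS|$.

Thirdly, both conclusions fail, for all algorithms, at every $\mu<\mu_c$. Solving
\eqref{eq:P} to a constant accuracy is NP-hard (Theorem~\ref{thm:np}), and
$\Omega(1/\epsilon^2)$ samples are needed even with a generative model
(Theorem~\ref{thm:stat}). One might expect the problem to become easy once $\mu$
exceeds the range $1/(1-\gamma)$ of the returns. It does not, because the
regularization charged at one observation is a cost to be avoided at another. Below
$\mu_c$ this effect can be amplified without bound.

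Fourthly, we show that hardness at low temperature is not special to \eqref{eq:P}.
Fix any convex constraint and any continuous convex regularizer on $r$ states. Unless
they are separable, RL with this regularizer is NP-hard
(Theorem~\ref{thm:dichotomy}).

Exact computational thresholds are known in statistical physics, notably for the
hard-core model \cite{Weitz,Sly}. We know of no earlier one in the temperature of an
RL problem. The closest relative of our dichotomy is the theorem of Grand-Cl\'ement,
Si and Wang \cite{GSW} that dynamic programming for robust MDPs requires rectangular
uncertainty sets.

Section~\ref{sec:mono} develops the monotonicity estimate. Sections~\ref{sec:above}
and~\ref{sec:below} treat the two sides of the critical temperature,
Section~\ref{sec:general} proves the dichotomy, and Section~\ref{sec:end} discusses
what remains open.

\subsection{Notation and terminology}

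We write
\[
H:=\frac1{1-\gamma},\qquad \Gamma:=\gamma H=H-1,\qquad
\osc v:=\max_av(a)-\min_av(a).
\]
Logarithms are natural, and $C$ denotes an absolute constant unless stated otherwise.
A feasible policy is $\epsilon$-optimal if $f(\pi)\le f(\pi^*)+\epsilon$, where
$\pi^*$ is a global minimizer. The action-value function and the visitation measure are
\[
Q^\pi(s,a):=c(s,a)+\gamma\sum_{s'}\cP(s'|s,a)V^\pi(s'),\qquad
d^\pi(s):=\sum_{t\ge0}\gamma^t\Pr{}^\pi(s_t=s\mid s_0\sim\rho).
\]
Thus $V^\pi(s)=\langle Q^\pi(s,\cdot),\pi(\cdot|s)\rangle+h^\pi(s)$, and $d^\pi$ has
total mass $H$.

Sections~\ref{sec:mono}--\ref{sec:below} deal with \eqref{eq:P}. There we write
$\pi_o:=\pi(\cdot|o)$, write $h^\pi(o)$ for the common value of $h^\pi$ on
$\varphi^{-1}(o)$, and set $d^\pi(o):=\sum_{s\in\varphi^{-1}(o)}d^\pi(s)$. States that
cannot be reached from $\rho$ are discarded, so $d^\pi>0$ whenever $\pi$ has full
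support. For such $\pi$ we define
\[
\bar Q^\pi(o,a):=\sum_{s\in\varphi^{-1}(o)}\frac{d^\pi(s)}{d^\pi(o)}Q^\pi(s,a),
\qquad
\cD(\pi',\pi):=\sum_od^{\pi'}(o)\,\KL(\pi'_o\|\pi_o).
\]
The posterior average $\bar Q^\pi$ goes back to Jaakkola, Singh and Jordan \cite{JSJ}.

\section{Generalized Monotonicity under Partial Observation}\label{sec:mono}

We start from the performance difference lemma \cite{KL02}, in the regularized form
of \cite{Lan}.

\begin{lemma}\label{lem:pd}
For any policies $\pi$ and $\pi'$,
\[
f(\pi')-f(\pi)=\sum_sd^{\pi'}(s)\big[\langle Q^\pi(s,\cdot),\pi'(\cdot|s)-\pi(\cdot|s)\rangle
+h^{\pi'}(s)-h^\pi(s)\big].
\]
\end{lemma}

\begin{proof}
The bracket is the expectation of
$c(s_t,a_t)+h^{\pi'}(s_t)+\gamma V^\pi(s_{t+1})-V^\pi(s_t)$ under $\pi'$, given
$s_t=s$. The terms in $V^\pi$ telescope in the discounted sum.
\end{proof}

A policy gradient method sees $Q^\pi$ only through its average under the posterior of
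$\pi$, whereas Lemma~\ref{lem:pd} averages it under the posterior of $\pi'$. This
mismatch is the source of spurious optima. The next lemma limits it.

\begin{lemma}\label{lem:occ}
If $\pi$ has full support, then for every $\pi'$,
\[
\sum_sd^{\pi'}(s)\log\frac{d^{\pi'}(s)}{d^\pi(s)}\le\Gamma\,\cD(\pi',\pi).
\]
\end{lemma}

\begin{proof}
Denote the left side by $K$. We have
$d^\pi(s')=\rho(s')+\gamma\sum_{s,a}d^\pi(s)\pi(a|s)\cP(s'|s,a)$, and likewise for
$\pi'$. Apply the log-sum inequality to these two sums and add over $s'$. The term
$\rho(s')$ contributes zero, so
\[
K\le\gamma\sum_{s,a}d^{\pi'}(s)\pi'(a|s)\log\frac{d^{\pi'}(s)\pi'(a|s)}{d^\pi(s)\pi(a|s)}
=\gamma\big(K+\cD(\pi',\pi)\big).\qedhere
\]
\end{proof}

We can now replace $Q^\pi$ in Lemma~\ref{lem:pd} by a table indexed by observations.
The error of the table is measured under $d^\pi$, and not under $d^{\pi'}$. This is
why no exploration assumption will be needed.

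\begin{proposition}\label{prop:key}
Let $\pi$ have full support and let $\cQ:\mathsf O\times\cA\to\mathbb R$. Suppose that
$Q^\pi$ and $\cQ$ take their values in an interval of length $q$, and put
\begin{equation}\label{eq:E}
\cE:=\sum_od^\pi(o)\,\|\cQ(o,\cdot)-\bar Q^\pi(o,\cdot)\|_\infty^2 .
\end{equation}
Then for every feasible $\pi'$,
\[
f(\pi')-f(\pi)=\sum_od^{\pi'}(o)\big[\langle\cQ(o,\cdot),\pi'_o-\pi_o\rangle
+h^{\pi'}(o)-h^\pi(o)\big]+R,
\]
where
\begin{equation}\label{eq:R}
|R|\le q\sqrt\Gamma\,\cD(\pi',\pi)+7\sqrt{\cE\,\cD(\pi',\pi)} .
\end{equation}
\end{proposition}

\begin{proof}
Write $d=d^\pi$ and $d'=d^{\pi'}$. By Lemma~\ref{lem:pd}, $R=\sum_oR_o$ with
\[
R_o=\sum_{s\in\varphi^{-1}(o)}d'(s)\,\langle Q^\pi(s,\cdot)-\cQ(o,\cdot),\pi'_o-\pi_o\rangle .
\]
Put $k_o=\KL(\pi'_o\|\pi_o)$, $D_o=d'(o)k_o$ and
\[
K_o=\sum_{s\in\varphi^{-1}(o)}\Big[d'(s)\log\frac{d'(s)}{d(s)}-d'(s)+d(s)\Big]\ge0 .
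\]
Then $\sum_oD_o=\cD(\pi',\pi)$. Since $d$ and $d'$ have the same mass,
Lemma~\ref{lem:occ} gives $\sum_oK_o\le\Gamma\cD(\pi',\pi)$.

Fix $o$ with $d'(o)>0$, and let $b,b'$ be the restrictions of $d,d'$ to
$\varphi^{-1}(o)$, normalized to be probability vectors. Then
\begin{equation}\label{eq:chain}
K_o=d'(o)\,\KL(b'\|b)+\Big[d'(o)\log\frac{d'(o)}{d(o)}-d'(o)+d(o)\Big],
\end{equation}
and both terms are nonnegative. By Pinsker's inequality,
\begin{equation}\label{eq:pins}
|\langle v,\pi'_o-\pi_o\rangle|\le q\sqrt{k_o/2}\qquad\text{whenever }\osc v\le q .
\end{equation}

If $d'(o)>e^3d(o)$, then $K_o\ge2d'(o)$ by \eqref{eq:chain}. Applying \eqref{eq:pins}
to $Q^\pi(s,\cdot)$ and to $\cQ(o,\cdot)$ gives
\[
|R_o|\le q\,d'(o)\sqrt{2k_o}\le q\sqrt{K_oD_o}.
\]
If $d'(o)\le e^3d(o)$, we split
\[
R_o=d'(o)\sum_s\big(b'(s)-b(s)\big)\langle Q^\pi(s,\cdot),\pi'_o-\pi_o\rangle
+d'(o)\,\langle\bar Q^\pi(o,\cdot)-\cQ(o,\cdot),\pi'_o-\pi_o\rangle .
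\]
By \eqref{eq:chain}, \eqref{eq:pins} and $\|b'-b\|_1\le\sqrt{2\KL(b'\|b)}$, the first
term has absolute value at most $q\sqrt{K_oD_o}$. The second has absolute value at most
\[
d'(o)\,\|\bar Q^\pi(o,\cdot)-\cQ(o,\cdot)\|_\infty\sqrt{2k_o}
\le\big(2e^3d(o)\,\|\bar Q^\pi(o,\cdot)-\cQ(o,\cdot)\|_\infty^2\,D_o\big)^{1/2}.
\]
Sum over $o$, and use the Cauchy--Schwarz inequality and $2e^3<49$.
\end{proof}

Proposition~\ref{prop:key} already gives a certificate that is valid at any
temperature. Suppose that $\pi$ satisfies the stationarity condition
$\pi(a|o)\propto\pi_0(a|o)\exp(-\bar Q^\pi(o,a)/\mu)$. With $\cQ=\bar Q^\pi$, the
bracket in the proposition equals $\mu\KL(\pi'_o\|\pi_o)$, so
\[
f(\pi')-f(\pi)\ge(\mu-q\sqrt\Gamma)\,\cD(\pi',\pi).
\]
Hence a stationary policy is globally optimal if the range of its action values is at
most $\mu/\sqrt\Gamma$. This range includes future regularization, so it can itself be
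much larger than $\mu$. The critical temperature decides whether it stays small.

\section{Policy Mirror Descent above the Critical Temperature}\label{sec:above}

\subsection{An invariant set of policies}

The function $\kappa$ in \eqref{eq:muc} is the largest KL divergence that an
exponential tilt of given range can produce. It also appears in differential privacy
\cite{DDR}. The following facts are proved in the appendix.

\begin{lemma}\label{lem:kappa}
\begin{itemize}
\item[(a)] If $p\propto p_0e^{-\ell}$ and $\osc\ell\le\theta$, then
$\KL(p\|p_0)\le\kappa(\theta)\le\theta^2/8$.
\item[(b)] For $\theta>0$, let $\kappa(\theta,b)$ be the value of $\KL(p\|p_0)$ when
$\ell=\theta\mathbf 1_B$ and $p_0(B)=b$. It is continuous in $b$ and equals
$\kappa(\theta)$ for some $b\in(0,1)$.
\item[(c)] For $\gamma>1/2$, the maximum in \eqref{eq:muc} is positive and is attained
at some $\theta_c$. For $\gamma\ge0.95$, we have $\theta_c\le4.05/\Gamma$ and
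$0\le\gamma H^2/2-\mu_c\le C$.
\end{itemize}
\end{lemma}

For the rest of this section let $\gamma\ge0.95$ and $\mu\ge\mu_c$. The function
$\mu\theta-H-\Gamma\mu\kappa(\theta)$ is negative at $0$ and equals
$H(\mu/\mu_c-1)\ge0$ at $\theta_c$. We fix a root $\theta\in(0,\theta_c]$ and put
\begin{equation}\label{eq:q}
q:=\mu\theta=H+\Gamma\mu\,\kappa(\theta).
\end{equation}
Since $\Gamma\ge19$ and $q\le H+q\Gamma\theta/8\le H+0.51q$, we have
\begin{equation}\label{eq:num}
\theta\sqrt\Gamma\le4.05/\sqrt{19}<0.93,\qquad q\le3H .
\end{equation}

Algorithm~\ref{alg:pmd} is the PMD method of \cite{Lan} with one prox-mapping for each
observation.

\begin{algorithm}[H]
\caption{PMD with shared decisions}\label{alg:pmd}
\begin{algorithmic}
\State Start from the reference policy $\pi_0$, and set $\eta=1/(19\mu)$.
\For{$k=0,1,\ldots$}
\State Obtain an estimate $\cQ_k\in[0,q]^{\mathsf O\times\cA}$ of $\bar Q^{\pi_k}$, and for every $o$ set
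\[
\pi_{k+1}(\cdot|o)=\argmin_p\big\{\eta\big[\langle\cQ_k(o,\cdot),p\rangle
+\mu\KL(p\|\pi_0(\cdot|o))\big]+\KL(p\|\pi_k(\cdot|o))\big\}.
\]
\EndFor
\end{algorithmic}
\end{algorithm}

With $\alpha:=\eta\mu/(1+\eta\mu)=1/20$, the update at each observation reads
\begin{equation}\label{eq:update}
\pi_{k+1}\propto\pi_k\,e^{-\alpha g_k},\qquad g_k:=\cQ_k/\mu+\log(\pi_k/\pi_0).
\end{equation}

\begin{lemma}\label{lem:inv}
For every $k$ and $o$, we have $\osc\log(\pi_k(\cdot|o)/\pi_0(\cdot|o))\le\theta$.
Moreover $0\le h^{\pi_k}\le\mu\kappa(\theta)$ and $0\le Q^{\pi_k}\le q$.
\end{lemma}

\begin{proof}
The first claim holds for $k=0$. By \eqref{eq:update}, $\log(\pi_{k+1}/\pi_0)$ differs
by a constant from $(1-\alpha)\log(\pi_k/\pi_0)-\alpha\cQ_k/\mu$, so the claim follows
by induction. Lemma~\ref{lem:kappa}(a) then bounds $h^{\pi_k}$. Hence
$Q^{\pi_k}\le1+\Gamma(1+\mu\kappa(\theta))=q$.
\end{proof}

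In particular, the exact choice $\cQ_k=\bar Q^{\pi_k}$ is allowed in
Algorithm~\ref{alg:pmd}.

\subsection{Global linear convergence}

Let $\cE_k$ denote the error \eqref{eq:E} of $\cQ_k$ at $\pi_k$. As in \cite{Lan}, we
track the optimality gap together with a divergence weighted by the visitation measure
of the optimal policy.

\begin{theorem}\label{thm:linear}
Let $\gamma\ge0.95$, $\mu\ge\mu_c(\gamma)$ and $\lambda:=1-1/800$. On every instance of
\eqref{eq:P}, Algorithm~\ref{alg:pmd} satisfies
\[
f(\pi_k)-f(\pi^*)+\mu\,\cD(\pi^*,\pi_k)\le11H\lambda^k
+\frac{10^3}{\mu}\sum_{j<k}\lambda^{k-1-j}\cE_j\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Put $\Delta_k=f(\pi_k)-f(\pi^*)$, $D_k=\cD(\pi^*,\pi_k)$ and $\zeta_k=613\,\cE_k/\mu$.
By Lemma~\ref{lem:inv}, Proposition~\ref{prop:key} applies to $\pi_k$ and $\cQ_k$.
Using \eqref{eq:num} and $7\sqrt{\cE_k\cD}\le0.02\mu\cD+\zeta_k$, its remainder obeys
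\begin{equation}\label{eq:R2}
|R|\le(1-\alpha)\mu\,\cD(\pi',\pi_k)+\zeta_k .
\end{equation}
Let $X(o)=\KL(\pi_k(\cdot|o)\|\pi_{k+1}(\cdot|o))$. At each observation,
\eqref{eq:update} gives
\begin{align}
\langle\cQ_k,\pi'-\pi_k\rangle+h^{\pi'}-h^{\pi_k}
&=\mu\big[\langle g_k,\pi'-\pi_k\rangle+\KL(\pi'\|\pi_k)\big]\notag\\
&=\frac\mu\alpha\big[\KL(\pi'\|\pi_{k+1})-(1-\alpha)\KL(\pi'\|\pi_k)-X\big].\label{eq:three}
\end{align}
We use Proposition~\ref{prop:key} twice, together with \eqref{eq:R2} and
\eqref{eq:three}. For $\pi'=\pi_{k+1}$, the resulting upper bound on
$f(\pi_{k+1})-f(\pi_k)$ contains $\cD(\pi_{k+1},\pi_k)$ with the negative coefficient
$(1-\alpha)\mu(1-1/\alpha)$. Therefore
\begin{equation}\label{eq:desc}
\frac\mu\alpha\sum_od^{\pi_{k+1}}(o)X(o)\le\Delta_k-\Delta_{k+1}+\zeta_k .
\end{equation}
For $\pi'=\pi^*$, the lower bound on $f(\pi^*)-f(\pi_k)$ gives
\begin{equation}\label{eq:mono}
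\Delta_k+\frac\mu\alpha D_{k+1}\le\frac\mu\alpha(1-\alpha^2)D_k
+\frac\mu\alpha\sum_od^{\pi^*}(o)X(o)+\zeta_k .
\end{equation}

It remains to compare the two averages of $X$. Since $\osc g_k\le2\theta$,
Lemma~\ref{lem:kappa}(a) gives $X\le M:=\alpha^2\theta^2/2$. At each state, apply
Fenchel's inequality $uy\le u\log(u/v)-u+ve^y$ with $u=d^{\pi^*}(s)$,
$v=d^{\pi_{k+1}}(s)$ and $y=X(\varphi(s))/M$. Sum over $s$, and use
Lemma~\ref{lem:occ} and $e^y-1\le2y$ on $[0,1]$. We obtain
\begin{equation}\label{eq:change}
\sum_od^{\pi^*}(o)X(o)\le M\Gamma D_{k+1}+2\sum_od^{\pi_{k+1}}(o)X(o),
\end{equation}
where $M\Gamma\le\alpha^2/2=1-\lambda$ by \eqref{eq:num}. Combining
\eqref{eq:desc}--\eqref{eq:change},
\[
2\Delta_{k+1}+\frac{\lambda\mu}\alpha D_{k+1}
\le\Delta_k+\frac{(1-\alpha^2)\mu}\alpha D_k+3\zeta_k .
\]
Since $1-\alpha^2\le\lambda^2$ and $\Delta_k\ge0$, the quantity
$\Psi_k=2\Delta_k+20\lambda\mu D_k$ satisfies $\Psi_{k+1}\le\lambda\Psi_k+3\zeta_k$.
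Finally, $\mu D_0$ is the total regularization paid by $\pi^*$, so
$\mu D_0\le f(\pi^*)\le f(\pi_0)\le H$. Thus $\Psi_0\le22H$. The result follows from
$\Psi_k\ge2(\Delta_k+\mu D_k)$.
\end{proof}

With exact evaluation, $\cO(\log(H/\epsilon))$ iterations give an $\epsilon$-optimal
policy. Each iteration solves two linear systems, one for $d^{\pi_k}$ and one for
$V^{\pi_k}$, and rounding errors can be absorbed in $\cE_k$. For fixed rational
$\gamma$ and $\mu\ge\mu_c$, problem \eqref{eq:P} is therefore solvable in time
polynomial in the size of the input and in $\log(1/\epsilon)$.

\subsection{Sampling complexity}

Suppose now that we can only run trajectories from $\rho$, and that we see the
observations and the costs. At iteration $k$ we draw $N$ samples as follows. For each
one, let $T$ and $T'$ be independent with
$\Pr(T=t)=\Pr(T'=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Follow $\pi_k$ until time $T$, and
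let $o$ be the observation at that time. Play an action $a$, cycling through $\cA$ over
the successive samples that produce this $o$. Then follow $\pi_k$ until time
$T''=T+1+T'$, and record
\[
G=c(s_T,a)+\Gamma\big[c(s_{T''},a_{T''})+h^{\pi_k}(s_{T''})\big].
\]
Let $\cQ_k(o,a)$ be the mean of the values recorded for $(o,a)$, or $0$ if there are
none. One sample takes $2H$ transitions on average.

\begin{theorem}\label{thm:sample}
Let $\gamma\ge0.95$, $\mu\ge\mu_c(\gamma)$ and $0<\epsilon\le1$. With
$N=\lceil C|\mathsf O||\cA|\log(2|\cA|)H^3/(\mu\epsilon)\rceil$ and
$k=\lceil C\log(H/\epsilon)\rceil$, Algorithm~\ref{alg:pmd} satisfies
$\bbe[f(\pi_k)-f(\pi^*)]\le\epsilon$. The expected number of transitions is
\[
\cO\Big\{\Big(\frac{|\mathsf O||\cA|\log(2|\cA|)}{\mu(1-\gamma)^4\epsilon}+H\Big)
\log\frac H\epsilon\Big\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv} and induction, $G\in[0,q]$ at every iteration, so the estimates
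are admissible. Condition on $\pi_k$. The state $s_T$ has law $d^{\pi_k}/H$. Given the
$N$ observations $\varphi(s_T)$, the actions $a$ are determined, and the values $G$ are
independent with means $\bar Q^{\pi_k}(o,a)$.

Let $N_o$ be the number of samples with observation $o$. If $N_o\ge|\cA|$, each action
receives at least $(N_o+1)/(2|\cA|)$ of them. Hoeffding's inequality and a union bound
then give
\[
\bbe\big[\|\cQ_k(o,\cdot)-\bar Q^{\pi_k}(o,\cdot)\|_\infty^2\,\big|\,N_o\big]
\le Cq^2|\cA|\log(2|\cA|)/(N_o+1).
\]
For $N_o<|\cA|$ this holds because the error is at most $q$. Since $N_o$ is binomial,
$\bbe[1/(N_o+1)]\le H/(Nd^{\pi_k}(o))$. Hence
$\bbe\,\cE_k\le CHq^2|\mathsf O||\cA|\log(2|\cA|)/N$. Now use $q\le3H$ and
Theorem~\ref{thm:linear}.
\end{proof}

\section{Hardness below the Critical Temperature}\label{sec:below}

Throughout this section, $\gamma\in(1/2,1)$ and $0<\mu<\mu_c(\gamma)$ are fixed, and
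$\pi_0$ is uniform. Equation \eqref{eq:q} now has no solution. More precisely,
\eqref{eq:muc} gives
\begin{equation}\label{eq:gap}
H/\mu+\Gamma\kappa(\theta)\ge\theta+2\omega\quad\text{for all }\theta\ge0,
\qquad \omega:=\tfrac H2\big(1/\mu-1/\mu_c\big)>0 .
\end{equation}
We first turn \eqref{eq:gap} into an instance in which all near-optimal policies give
one state a value much larger than $\mu$. That state then serves as a large penalty.

\subsection{A cascade of regularization costs}

Let $v_0=H$. For $j\ge1$, define
\[
\theta_j=(1+\gamma v_{j-1})/\mu,\qquad v_j=H\big(1+\mu\,\kappa(\theta_j,b_j)\big),
\]
where the rational number $b_j\in(0,1)$ is chosen by Lemma~\ref{lem:kappa}(b) so that
$\Gamma\kappa(\theta_j,b_j)\ge\Gamma\kappa(\theta_j)-\omega$. By \eqref{eq:gap},
\[
\theta_{j+1}=H/\mu+\Gamma\kappa(\theta_j,b_j)\ge\theta_j+\omega,
\]
so $v_j\to\infty$. Put $\Lambda:=100(2\mu+1)/\gamma^2$ and fix $J\ge1$ with
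$v_J\ge\Lambda+1$. Let $|\cA|$ be an even common denominator of $b_1,\dots,b_J$, and
choose $B_j\subset\cA$ with $|B_j|=b_j|\cA|$.

The \emph{cascade} has two states $x_j$ and $z_j$ with a common observation $o_j$, for
each $j=0,\dots,J$.
\begin{itemize}
\item The state $x_0$ is absorbing with cost $0$. Every $z_j$ is absorbing with cost $1$.
\item At $x_j$, $j\ge1$, the actions in $B_j$ cost $1$ and lead to $z_{j-1}$. The other
actions cost $0$ and lead to $x_0$.
\item The initial weight of $x_j$ is $\delta^j$, where $\delta\in(0,1/2]$. The initial
weight of $z_j$ is $0$.
\end{itemize}
An \emph{attachment} is any set of further states with new observations, costs in
$[0,1]$ and total initial weight $\delta^{J+1}$. Its transitions may enter the cascade.
Its \emph{value} is the average of $V^\pi$ under its initial weights. We obtain $\rho$
by dividing all weights by their sum, which lies in $[1,2]$.

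The decision at $o_j$ is dictated by $x_j$, which is visited much more often than $z_j$.
The state $z_j$ pays for that decision at every step, and this makes the decision at
$o_{j+1}$ more extreme.

\begin{lemma}\label{lem:cascade}
There is a rational $\delta$, depending only on $\gamma$ and $\mu$, with the following
property. Put $\epsilon_0:=\delta^{J+2}/2$. For every attachment and every
$\epsilon_0$-optimal policy $\pi$,
\begin{itemize}
\item[(a)] $V^\pi(z_J)-V^\pi(x_0)\ge\Lambda$;
\item[(b)] changing $\pi$ at the observations of the attachment cannot lower the value
of the attachment by more than $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Before the weights are normalized, $\pi$ is $\delta^{J+2}$-optimal. A change as in (b)
does not affect the values in the cascade, which proves (b).

All values lie in $[0,\bar V]$ with $\bar V=H(1+\mu\log|\cA|)$. Let $\pi'$ differ from
$\pi$ only at $o_j$. The values of $x_0,\dots,x_{j-1}$ do not change, and
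$x_{j+1},\dots,x_J$ and the attachment have total weight at most $2\delta^{j+1}$. Hence
\begin{equation}\label{eq:dev}
V^\pi(x_j)-V^{\pi'}(x_j)\le(1+2\bar V)\delta .
\end{equation}
We show that $V^\pi(x_0)\to0$ and $V^\pi(z_j)\to v_j$ as $\delta\to0$, uniformly in the
attachment and in $\pi$. This implies (a).

For $j=0$, take $\pi'(\cdot|o_0)$ uniform in \eqref{eq:dev}. Then $V^\pi(x_0)\to0$, and
$V^\pi(z_0)=H+V^\pi(x_0)\to v_0$. Let $j\ge1$ and assume the claim for $j-1$. We have
\[
Q^\pi(x_j,\cdot)=\gamma V^\pi(x_0)+\mu\tilde\theta\,\mathbf 1_{B_j},\qquad
\tilde\theta:=\big[1+\gamma\big(V^\pi(z_{j-1})-V^\pi(x_0)\big)\big]/\mu\to\theta_j,
\]
and these action values do not depend on $\pi(\cdot|o_j)$. Take
$\pi'(\cdot|o_j)\propto\exp(-\tilde\theta\mathbf 1_{B_j})$. The left side of
\eqref{eq:dev} then equals $\mu\KL(\pi(\cdot|o_j)\|\pi'(\cdot|o_j))$. By Pinsker's
inequality, $\pi(\cdot|o_j)$ tends to the distribution proportional to
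$\exp(-\theta_j\mathbf 1_{B_j})$. Therefore $V^\pi(z_j)=H(1+h^\pi(o_j))\to v_j$.
\end{proof}

\subsection{Computational and statistical lower bounds}

We reduce from MAX-CUT on graphs with edge weights $w_e$ that sum to one. Approximating
the maximum cut within a ratio larger than $16/17$ is NP-hard \cite{Hastad}. The maximum
is at least $1/2$, so it is NP-hard to find a cut within additive error $1/50$. Using
shared decisions to form products of probabilities is a standard device
\cite{Littman,VLB}. The cascade makes it work at all temperatures below $\mu_c$.

\begin{theorem}\label{thm:np}
For every $\gamma\in(1/2,1)$ and $0<\mu<\mu_c(\gamma)$, there are an action set $\cA$ and
a constant $\epsilon_0>0$ such that finding an $\epsilon_0$-optimal policy for
\eqref{eq:P}, with uniform $\pi_0$, is NP-hard.
\end{theorem}

\begin{proof}
Split $\cA$ into halves $\cA_0$ and $\cA_1$. Given a graph, we build an attachment with
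zero costs and one observation for each vertex. An edge $e=(u,u')$ has a state $y_e$ with
observation $u$ and initial weight $w_e\delta^{J+1}$. It also has two states $y_{e,0}$ and
$y_{e,1}$ with observation $u'$ and initial weight $0$. At $y_e$, the actions in $\cA_i$
lead to $y_{e,i}$. At $y_{e,i}$, the actions in $\cA_i$ lead to $z_J$ and the others lead
to $x_0$.

Let $\xi_u=\pi(\cA_1|u)$. Let $U(\pi)$ be the expected weight of the uncut edges when each
vertex $u$ is placed on side $1$ independently with probability $\xi_u$. The value of the
attachment is
\[
\gamma^2\big[V^\pi(x_0)+\big(V^\pi(z_J)-V^\pi(x_0)\big)U(\pi)\big]
\]
plus the nonnegative regularization paid in the first two steps. Let $U^*$ be the uncut
weight of a maximum cut. Playing uniformly on the corresponding half of $\cA$ at each
vertex achieves $U^*$, with regularization $(1+\gamma)\mu\log2\le2\mu$. By
Lemma~\ref{lem:cascade}, every $\epsilon_0$-optimal $\pi$ satisfies
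\[
\gamma^2\Lambda\,\big(U(\pi)-U^*\big)\le2\mu+\delta,
\]
so $U(\pi)\le U^*+1/100$. The method of conditional expectations turns $\xi$ into a cut
with uncut weight at most $U(\pi)$.
\end{proof}

A single edge gives two distant optima, and this rules out the fast statistical rate.

\begin{theorem}\label{thm:stat}
For every $\gamma\in(1/2,1)$ and $0<\mu<\mu_c(\gamma)$, there are $c_0>0$ and a family of
instances of \eqref{eq:P} of one fixed size with the following property. For all small
$\epsilon$, an algorithm that returns an $\epsilon$-optimal policy with probability at
least $3/4$ on each instance must draw at least $c_0/\epsilon^2$ transitions in
expectation on one of them. This holds even if it can sample from any state-action pair
and observe the next state.
\end{theorem}

\begin{proof}
Use the attachment above for a single edge $e=(u,u')$. Add a state $y'$ with observation
$u$ and zero costs, and give $y_e$ and $y'$ weight $\delta^{J+1}/2$ each. From $y'$, the
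process moves to $z_0$ with probability $(1+\tau)/2$ under $\cA_1$ and $(1-\tau)/2$ under
$\cA_0$, and otherwise to $x_0$. Since $V^\pi(z_0)-V^\pi(x_0)=H$,
\[
V^\pi(y')=h^\pi(u)+\gamma V^\pi(x_0)+\Gamma\big[\tfrac12+\tau(\xi_u-\tfrac12)\big].
\]
Take $\tau=\pm8\epsilon/\delta^{J+1}$, with $\epsilon\le\epsilon_0$ so small that
$|\tau|\le1/(2\Gamma)$. Note that $\Gamma>1$.

Let $\pi$ be $\epsilon$-optimal. Comparing it with a policy that cuts the edge,
Lemma~\ref{lem:cascade} gives
$\gamma^2\Lambda U(\pi)\le3\mu+\Gamma|\tau|+2\delta\le3\mu+2$. Hence $U(\pi)\le1/50$.
Since $U(\pi)\ge\min\{\xi_u,1-\xi_u\}$, we get $|\xi_u-1/2|\ge1/4$.

Exchanging the two halves of $\cA$ at both $u$ and $u'$ changes only the term
$\Gamma\tau(\xi_u-1/2)$ in the objective, by reversing its sign. If this term were
positive, the exchange would lower $f$ by at least
$\delta^{J+1}\Gamma|\tau|/8>\epsilon$. Thus $\xi_u-1/2$ and $\tau$ have opposite signs, and
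the algorithm identifies the sign of $\tau$ with probability at least $3/4$.

The laws of a transition in the two instances have KL divergence at most
$|\tau|\log\frac{1+|\tau|}{1-|\tau|}\le3\tau^2$. By the change-of-measure inequality for
sequential experiments \cite[Lemma~1]{KCG}, the expected number of transitions, multiplied
by $3\tau^2$, is at least the KL divergence between Bernoulli laws with means $3/4$ and
$1/4$. The result follows.
\end{proof}

By Markov's inequality, the same lower bound holds, with a smaller constant, for the
criterion $\bbe[f(\pi)-f(\pi^*)]\le\epsilon$ used in Theorem~\ref{thm:sample}.

\begin{remark}
Many actions are needed only to approach $\mu_c$ exactly. With two actions we take
$b_j=1/2$, and
\[
\kappa(\theta,\tfrac12)=\tfrac\theta2\tanh\tfrac\theta2-\log\cosh\tfrac\theta2
\ge\theta^2/8-\theta^4/64 .
\]
Hence $\theta-\Gamma\kappa(\theta,1/2)\le2/\Gamma+\cO(\Gamma^{-3})$ on $[0,1]$. If
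$\mu\le\gamma H^2/2-C$, the sequence $\theta_j$ therefore leaves $[0,1]$. At that point
$v_j\ge H(1+\mu/10)$, which exceeds $\Lambda+1$ when $\gamma$ is close enough to $1$. For
such $\gamma$, Theorems~\ref{thm:np} and~\ref{thm:stat} hold with two actions whenever
$\mu\le\mu_c-C$.
\end{remark}

\section{General Coupled Regularizers}\label{sec:general}

We now return to \eqref{eq:f} and allow an arbitrary convex coupling. A \emph{template}
consists of a nonempty compact convex set $K$ of $r$-tuples $p=(p_1,\dots,p_r)$ of
distributions on $\cA$, and continuous convex functions $h_1,\dots,h_r:K\to\mathbb R$. An
instance of the template is an MDP whose states are partitioned into ordered blocks of
size $r$. In each block the tuple of action distributions must lie in $K$, and the $i$-th
state has regularizer $h_i(p)$. Every state belongs to a block, so none is left
unregularized. The costs may be any rational numbers.

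Let $K_j$ be the projection of $K$ on the $j$-th coordinate, and $K_{-j}$ its projection
on the other coordinates. The template is \emph{separable} if $K=K_1\times\dots\times K_r$
and each $h_i$ depends only on $p_i$. In that case the Bellman operator is a
$\gamma$-contraction, and regularized policy iteration converges at rate $\gamma^k$ while
solving one convex program per state and iteration \cite{GSP}. This is the case analyzed in
\cite{Lan}. We first show that any other template creates a conflict between one state and
the rest of its block.

\begin{lemma}\label{lem:conflict}
Suppose that the template is not separable. Then there are an index $j$, rational vectors
$c_1,\dots,c_r$, and a function of the form
\begin{equation}\label{eq:psi}
\psi(p)=\sum_{l\ne j}\langle c_l,p_l\rangle\qquad\text{or}\qquad
\psi(p)=h_i(p)+\sum_{l\ne j}\langle c_l,p_l\rangle\quad(i\ne j),
\end{equation}
such that $\psi(p)$ and $\langle c_j,p_j\rangle$ have no common minimizer on $K$.
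\end{lemma}

\begin{proof}
The conclusion says that the minimum of the sum of the two functions is strictly larger
than the sum of their minima. This condition is open in $c_1,\dots,c_r$, so it is enough to
find real vectors.

Suppose that $K$ is not a product. Then $K\ne K_j\times K_{-j}$ for some $j$, since
otherwise we could replace the coordinates one at a time and reach every point of the
product. Take $\bar p\in(K_j\times K_{-j})\setminus K$. By strict separation, there are
$c_1,\dots,c_r$ with
$\min_K\sum_l\langle c_l,p_l\rangle>\sum_l\langle c_l,\bar p_l\rangle$. For the first form
of $\psi$, the right side is at least $\min_K\psi+\min_K\langle c_j,p_j\rangle$.

Suppose that $K$ is a product. Then some $h_i$ depends on $p_j$ for some $j\ne i$. Write
$p=(x,y)\in K_j\times K_{-j}$ and $\underline h(y)=\min_xh_i(x,y)$, which is continuous and
convex. Assume that a common minimizer exists for the second form of $\psi$ and all
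$c_1,\dots,c_r$. Let $\bar x$ be an exposed point of $K_j$, and choose $c_j$ so that
$\bar x$ is the only minimizer of $\langle c_j,x\rangle$ on $K_j$. Then
\[
\min_y\,[h_i(\bar x,y)+\ell(y)]=\min_y\,[\underline h(y)+\ell(y)]
\]
for every linear $\ell$. The two convex functions $h_i(\bar x,\cdot)$ and $\underline h$
thus have the same conjugate, and are equal. By Straszewicz's theorem
\cite[Theorem~18.6]{Rock}, $K_j$ is the closed convex hull of its exposed points. Convexity
and continuity give $h_i(x,y)\le\underline h(y)$ for all $x\in K_j$. So $h_i$ does not
depend on $x$, a contradiction.
\end{proof}

A conflict makes the optimal cost of a block a concave, non-affine function of the flow
into its $j$-th state. That is enough to encode a cut.

\begin{theorem}\label{thm:dichotomy}
Fix a rational $\gamma\in(0,1)$ and a template that is not separable. There are constants
$\bar c,\epsilon>0$ such that finding an $\epsilon$-optimal policy is NP-hard on the
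instances of this template with $|c|\le\bar c$.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\gamma$ and on the template. With the notation of
Lemma~\ref{lem:conflict}, let
\[
G(t)=\min_{p\in K}\,[\psi(p)+t\langle c_j,p_j\rangle],\qquad t\ge0 .
\]
This function is continuous and concave. Its value at $0$ is $\min_K\psi$, and its slope at
infinity is $\min_K\langle c_j,p_j\rangle$. If it were affine, $G(1)$ would be the sum of
these minima, contrary to Lemma~\ref{lem:conflict}. Hence there is $t^*>0$ such that $G$ is
not affine on any neighborhood of $t^*$.

Since $K$ is not a single point, some coordinate $p_{i_0}(a_0)$ has range
$[\underline\xi,\bar\xi]$ on $K$ with $L:=\bar\xi-\underline\xi>0$. Choose rationals
$m\in(0,t^*/2)$ and $t_0$ with $|t_0-t^*|<mL/2$. Then $t_0>m$, and
\[
W(y):=G(t_0+my)+G(t_0-my),\qquad |y|\le1,
\]
is even and concave, with $g:=W(0)-W(L)>0$.

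Let a weighted graph be given, and let $\Lambda$ be a large integer. For each edge
$e=(u,u')$, create two blocks $e^+$ and $e^-$ of absorbing states. In each of them, state
$j$ has cost vector $\Lambda c_j$ and initial weight $(t_0-m)w_e$. Every other state $l$
has cost vector $\Lambda c_l$ and initial weight $w_e$. There is one exception: if $\psi$
has the second form in \eqref{eq:psi}, state $i$ has cost vector $c_i$ and initial weight
$\Lambda w_e$.

For each vertex $u$, create a block with zero costs. Its state $i_0$ has initial weight
$(m/\gamma)\sum_{e\ni u}w_e$. Its other states are absorbing and have weight $0$. From state
$i_0$, an incident edge $e$ is drawn with probability proportional to $w_e$, and the process
moves to state $j$ of $e^+$ or $e^-$. At the first endpoint of $e$, action $a_0$ leads to
$e^+$ and the other actions lead to $e^-$. At the second endpoint the roles are reversed.

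Let $\xi_u\in[\underline\xi,\bar\xi]$ be the probability of $a_0$ at $u$. The initial weight
of state $j$ of $e^\pm$, plus its discounted inflow, is
$w_e[t_0\pm m(\xi_u-\xi_{u'})]$. Apart from the term $h_i$ in $\psi$, when it is present,
the regularizers contribute at most a constant $C_0$ in absolute value, independent of
$\Lambda$ and of the graph. The objective $F$, computed with the unnormalized weights,
therefore satisfies
\[
F(\pi)\ge H\Lambda\sum_{e=(u,u')}w_eW(\xi_u-\xi_{u'})-C_0,\qquad
\min F\le H\Lambda\big[W(0)-g\,\mathrm{cut}^*\big]+C_0,
\]
where $\mathrm{cut}^*$ is the weight of a maximum cut. The second bound follows by taking
$\xi_u\in\{\underline\xi,\bar\xi\}$ according to that cut, and a minimizer in the definition
of $G$ in each edge block.

Given $\pi$, round each $\xi_u$ independently to $\{\underline\xi,\bar\xi\}$, preserving its
mean. By Jensen's inequality, the resulting cut satisfies
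$W(0)-g\,\bbe[\mathrm{cut}]\le\sum_ew_eW(\xi_u-\xi_{u'})$. Hence
\[
H\Lambda g\,\big(\mathrm{cut}^*-\bbe[\mathrm{cut}]\big)\le F(\pi)-\min F+2C_0 .
\]
Fix $\Lambda$ with $H\Lambda g\ge100(2C_0+1)$. The total initial weight $Z$ does not depend
on the graph, and we set $\epsilon=1/Z$. An $\epsilon$-optimal policy then gives
$\bbe[\mathrm{cut}]\ge\mathrm{cut}^*-1/100$. Computing the rounding probabilities to a
constant precision and taking conditional expectations gives a cut within $1/50$ of the
maximum.
\end{proof}

\begin{remark}
It also matters that the regularizer in \eqref{eq:f} is paid at each visit. Consider instead
the unregularized objective plus a penalty $\sum_s\nu(s)\psi(\pi(\cdot|s))$, where the
weights $\nu\ge0$ are part of the input. Behavior cloning penalties have this form. If $\psi$
is continuous, convex and not constant, some vertex of the simplex does not minimize it, so
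$\psi$ conflicts with a linear cost. The proof above applies with blocks of one state and
$\nu=H\Lambda w_e$ on the edge states. This problem is therefore NP-hard too.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

When the scale of the costs is unrestricted, the separable regularizers are the only
tractable templates, unless $\mathrm P=\mathrm{NP}$. For bounded costs and shared decisions,
strong convexity restores both global linear convergence and the $\tilde\cO(1/\epsilon)$
sampling complexity, and it does so exactly from $\mu_c(\gamma)$ onwards.

These are worst-case statements. The critical temperature is high: above it, the iterates
change the log-odds of the reference policy by at most $4.05(1-\gamma)/\gamma$. Below it, the
accuracy $\epsilon_0$ in Theorem~\ref{thm:np} does not depend on the size of the instance, but
our construction makes it very small near $\mu_c$. We have not determined the best accuracy
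attainable in polynomial time at a given lower temperature. We have also not found the
threshold for $\gamma<0.95$. Finally, the certificate after Proposition~\ref{prop:key} can
hold at temperatures of order $(1-\gamma)^{-3/2}$. It would be useful to have natural
conditions on an instance that exclude cascades in that range.

\section*{Appendix: Divergence of a Bounded Tilt}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Let $\theta>0$ and $u=\theta/(1-e^{-\theta})$. The density $y=p/p_0$ has mean one under $p_0$.
It takes values in $[m,me^\theta]$, where $m=\min y$. Bounding the convex function $y\log y$
by its chord on this interval gives
\[
\KL(p\|p_0)\le\log m+u(1-m)\le u-1-\log u=\kappa(\theta).
\]
Equality holds when $m=1/u$ and $y$ takes only the two extreme values. Since
$e^{-\theta}<1/u<1$, this occurs for $\ell=\theta\mathbf 1_B$ with
$p_0(B)=(e^\theta-u)/(e^\theta-1)\in(0,1)$. Continuity in $b$ is clear. This proves (b) and
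the first inequality in (a).

With $x=\theta/2$, we have $\kappa(\theta)=(x\coth x-1)+\log(\sinh x/x)$. The second
derivatives of the two terms in $x$ are $2(x\coth x-1)/\sinh^2x$ and $1/x^2-1/\sinh^2x$.
Both are positive, so $\kappa$ is strictly convex. Let $y_j=\theta^2/(2\pi j)^2$, where in
this paragraph $\pi=3.14\ldots$. Euler's expansions of $\coth$ and $\sinh$ give
\[
\kappa(\theta)=\sum_{j\ge1}\Big[\frac{2y_j}{1+y_j}+\log(1+y_j)\Big],\qquad
\kappa'(\theta)=\sum_{j\ge1}\frac{2y_j}\theta\Big[\frac2{(1+y_j)^2}+\frac1{1+y_j}\Big].
\]
Since $\sum_jy_j=\theta^2/24$,
\[
\frac{\theta}{4(1+y_1)^2}\le\kappa'(\theta)\le\frac\theta4 .
\]
Integrating yields $\theta^2/8-C\theta^4\le\kappa(\theta)\le\theta^2/8$, which completes (a).

The function maximized in \eqref{eq:muc} is $\gamma[\theta/\Gamma-\kappa(\theta)]$. We have
$\kappa'(0)=0$, and $\kappa(\theta)/\theta\to1$ as $\theta\to\infty$. So for $\Gamma>1$ the
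maximum is positive, and it is attained where $\kappa'(\theta_c)=1/\Gamma$. Let $\Gamma\ge19$
and $\theta=4.05/\Gamma$. Then $y_1<0.002$, and
$\kappa'(\theta)\ge1.0125/(1.002^2\,\Gamma)>1/\Gamma$. Hence $\theta_c\le4.05/\Gamma$. The two
bounds on $\kappa$ now give
\[
2\Gamma^{-2}\le\frac1{\gamma\mu_c}\le2\Gamma^{-2}+\cO(\Gamma^{-4}).
\]
Since $\Gamma^2/(2\gamma)=\gamma H^2/2$, this proves (c).
\end{proof}

\end{document}
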